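# Rank-Budgeted Gaussian Barycenters: Polar Updates Attain the Optimal Rank–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of covariance matrices is often summarized by one low-rank covariance. Under Gaussian optimal transport, the natural summary is a rank-constrained Bures–Wasserstein (BW) barycenter. We determine, up to absolute constants, how much extra rank makes this nonconvex problem tractable. For arbitrary positive semidefinite inputs, every local minimizer over factors with $s\ge 2r+3$ columns has cost at most $1+4r^2/(s-2r-2)^2$ times the optimal rank-$r$ cost. Hence rank $O(r/\sqrt\varepsilon)$ gives relative error $\varepsilon$, whereas spectral truncation needs rank $\Omega(r/\varepsilon)$. For positive definite inputs, the ITSPACE polar update of Na and Dy, averaged over the inputs, reaches this guarantee from almost every initialization. A stabilized variant reaches it for all inputs in $\mathrm{poly}(r/\varepsilon)$ steps, independently of the dimension, the number of inputs and their conditioning. Conversely, for every fixed integer ratio $s/r$, it is NP-hard to achieve the factor $1+c_0r^2/s^2$, where $c_0>0$ is absolute. Thus rank $\Theta(r/\sqrt\varepsilon)$ is necessary and sufficient in polynomial time, unless P = NP.

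## 1. Introduction

Learning systems that adapt second-order statistics usually see many covariances, one for each domain, client or minibatch. They often store only a thin factor $Y$, which represents the covariance $YY^\top$. One then wants the stored covariance to be close, on average, to all the observed ones.

Na and Dy (2026) introduced ITSPACE for a single target covariance. It is a closed-form polar update that preserves a rank budget and decreases the exact BW objective. They list barycenters as a direction for future work. This paper studies that problem:

$$
\mathrm{OPT}_r=\min_{X\succeq0,\ \operatorname{rank}X\le r}\ \sum_{i=1}^m w_i\,W_2^2(X,\Sigma_i).
$$

Extending the update is easy, since one can average the polar steps of the targets. The difficulty is to say what the resulting descent achieves. With one target, the optimum is an eigenvalue truncation. With many targets, it is NP-hard to approximate within some constant factor. We therefore allow the factor $s>r$ columns and compare its cost with $\mathrm{OPT}_r$. How large must $s$ be for a local method to come within a factor $1+\varepsilon$? Could another efficient algorithm use a much smaller rank?

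Our contributions answer both questions.

- **A relative-error landscape theorem.** Every local minimizer with $s\ge2r+3$ columns costs at most $(1+O(r^2/s^2))\,\mathrm{OPT}_r$. The targets are arbitrary and may be singular (Theorem 4.1).
- **Global guarantees for polar updates.** For positive definite targets, the averaged update converges to a point with this guarantee from almost every start (Theorem 4.2). With stabilization and curvature steps, $\mathrm{poly}(r/\varepsilon)$ iterations suffice for all targets (Theorem 4.3).
- **A matching lower bound.** Unless P = NP, no polynomial-time algorithm improves the order $r^2/s^2$ (Theorem 4.4). Simple polar updates thus use the smallest possible rank, up to a constant factor.

## 2. Background and Related Work

### 2.1 Full-Rank vs. Rank-Constrained Barycenters

Wasserstein barycenters were introduced by Agueh and Carlier (2011). Without a rank constraint, the Gaussian problem is convex. Its standard solver is the fixed-point iteration of Álvarez-Esteban et al. (2016), a relative of generalized Procrustes analysis (Gower, 1975). Rates for this iteration and its variants are known under spectral bounds on the inputs (Chewi et al., 2020; Altschuler et al., 2021; Afham, 2026).

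Maunu, Le Gouic and Rigollet (2023) run the iteration on thin factors. For rank-one targets generated by Gaussian measurements, they prove local convergence and leave the study of spurious local minima to future work. The averaged update below is the same iteration. What is new here is its worst-case global analysis.

### 2.2 Additive vs. Relative Landscape Guarantees

The closest earlier upper bound is that of Mei, Misiakiewicz, Montanari and Oliveira (2017). They study rank-$s$ factorizations of semidefinite programs with $r\times r$ identity blocks on the diagonal. Every local optimum there has error $O(r/s)$ times the range of the objective. For barycenters, that range corresponds to the explained variance, which can exceed the transport cost by any factor. Our error is relative to the cost itself, and is quadratically smaller in $r/s$. Sharp bounds for positive semidefinite objectives on products of spheres appear in arXiv:2612.34824. Exact optimality of local minima is known for structured synchronization problems (McRae and Boumal, 2024; Ling, 2026).

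We borrow three ideas. Testing the Hessian on a Gaussian image of the optimum follows Mei et al., as does alternating gradient and curvature steps. The form of our tangent vector follows McRae and Boumal. Removing leading eigenvectors so that the rest can be charged to the optimal cost is familiar from sketching (Cohen et al., 2015). The new steps are to confine the perturbation to a low-energy subspace of columns, to debias it, and to cancel the remaining error against a surplus term.

### 2.3 Hardness at a Fixed Rank vs. Hardness with Extra Rank

Maximizing explained variance is a form of the little Grothendieck problem. Bandeira, Kennedy and Singer (2016) give approximation algorithms for it, and Briët, Regev and Saket (2017) prove tight hardness in the scalar case. Shu (2026) proves that the related unbalanced Procrustes problem is NP-hard. These results do not quantify the relative transport cost achievable with extra rank. For that we construct hard instances whose dimension is only a constant multiple of $s$, starting from a theorem of Chan (2016).

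## 3. The Multi-Target ITSPACE Algorithm

### 3.1 Problem Setup and Notation

The targets $\Sigma_1,\dots,\Sigma_m\succeq0$ are real $d\times d$ matrices, with positive weights $w_i$ summing to one. We write $\mathbb E$ for the weighted average over $i$ and usually drop the index. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Put

$$
S=\Sigma^{1/2},\qquad \bar\Sigma=\mathbb E\Sigma,\qquad v=\operatorname{tr}\bar\Sigma,\qquad \mathcal C(X)=\mathbb E\,W_2^2(X,\Sigma).
$$

Here $W_2(X,\Sigma)$ is the Wasserstein distance between $\mathcal N(0,X)$ and $\mathcal N(0,\Sigma)$. For any factors with $d$ rows (Bhatia, Jain and Lim, 2019),

$$
W_2^2(YY^\top,ZZ^\top)=\|Y\|^2+\|Z\|^2-2\|Y^\top Z\|_*. \tag{1}
$$

The objective on $\mathbb R^{d\times s}$ is therefore

$$
F(Y):=\mathcal C(YY^\top)=v+\|Y\|^2-2\,\mathbb E\|SY\|_*.
$$

We denote a rank-$r$ eigenvalue truncation of $\Sigma$ by $[\Sigma]_r$.

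### 3.2 Deriving the Averaged Polar Update

**Stabilization.** Given numbers $\mu_i\ge0$, define

$$
M=(Y^\top\Sigma Y+\mu^2I_s)^{1/2},\qquad F_\mu(Y)=v+\|Y\|^2-2\,\mathbb E\operatorname{tr}M .
$$

Then $F-2s\,\mathbb E\mu\le F_\mu\le F$. Call $Y$ *regular* if every $M_i$ is invertible. At a regular point, put

$$
B=\mathbb E\,\Sigma YM^{-1},\qquad G=Y-B=\tfrac12\nabla F_\mu(Y),\qquad H=\tfrac12\nabla^2F_\mu(Y).
$$

**The update.** The function $\operatorname{tr}M$ is the nuclear norm of $SY$ stacked on $\mu I_s$, so it is convex in $Y$. Linearizing it majorizes $F_\mu(Y')$ by $\|Y'-B\|^2$ plus a constant, with equality at $Y'=Y$. For $\alpha\in(0,1]$, the update

$$
Y_+=(1-\alpha)Y+\alpha B \tag{2}
$$

consequently satisfies

$$
F_\mu(Y)-F_\mu(Y_+)\ge\alpha(2-\alpha)\|G\|^2. \tag{3}
$$

When $\mu=0$, we have $B=\mathbb E\,S\,\mathrm{polar}(SY)$, so (2) averages the ITSPACE steps of the targets. Positive $\mu$ corresponds to the Gram-matrix stabilization in Na and Dy's implementation.

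### 3.3 Algorithm

To obtain a finite step bound, we add an initialization and a rule for leaving saddle points.

> **Algorithm 1.** Input: targets, weights, ranks $r\le s$, tolerance $\delta>0$, and $\alpha\in[1/2,1]$.
>
> 1. Among $[\Sigma_1]_r,\dots,[\Sigma_m]_r$, choose $X_0$ of least cost. Write $X_0=YY^\top$ with $Y\in\mathbb R^{d\times s}$. If $\mathcal C(X_0)=0$, return $Y$. Otherwise rescale the problem so that $\mathcal C(X_0)=1$.
> 2. Set $\mu_i=\delta\,(1+W_2(X_0,\Sigma_i))$.
> 3. Repeat:
>    - If $\|G\|>\delta$, apply (2).
>    - Otherwise, if $H[U,U]<-\delta$ for some $U$ with $\|U\|=1$, move to whichever of $Y\pm(\delta^2/20)U$ has smaller $F_\mu$.
>    - Otherwise, undo the rescaling and return $Y$.

### 3.4 Computational Cost

A polar step takes $O(m(d^2s+ds^2+s^3))$ operations. A curvature step needs a lowest eigenvector of the $ds\times ds$ matrix $H$. The initialization needs $m$ eigendecompositions and $m^2$ distances. We analyze exact arithmetic. Remark A.4 explains why polynomially many bits suffice.

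## 4. Theoretical Properties

For integers $r\ge1$ and $s\ge2r+3$, define

$$
\varepsilon_{r,s}=\frac{4r^2}{(s-2r-2)^2}.
$$

The theorems of this section are proved in Appendices A and B.

### 4.1 Every Local Minimizer Is Nearly Optimal

**Theorem 4.1 (Relative-Error Landscape).** *Let $s\ge2r+3$, and let the targets be arbitrary positive semidefinite matrices.*

*(a) Every local minimizer $Y$ of $F$ on $\mathbb R^{d\times s}$ satisfies*

$$
F(Y)\le(1+\varepsilon_{r,s})\,\mathrm{OPT}_r .
$$

*(b) Let $\gamma,\zeta,\nu\ge0$. If $\mathbb E\mu^2\le\nu^2$ and $Y$ is regular with $\|G\|\le\gamma$ and $H\succeq-\zeta I$, then*

$$
F(Y)\le(1+\varepsilon_{r,s})\,\mathrm{OPT}_r+4\zeta F(Y)+6\gamma\sqrt{rF(Y)}+3s\nu .
$$

The total variance $v$ does not occur in (b). The bound therefore remains useful when the targets are large and nearly identical.

### 4.2 Convergence of the Unmodified Update

**Theorem 4.2 (Almost Every Initialization).** *Assume that all $\Sigma_i\succ0$, that $2r+3\le s\le d$, and that $\mu=0$ and $\alpha\in(0,1)$. For Lebesgue-almost every $Y_0$, iteration (2) converges to a factor $Y_\infty$, and*

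$$
F(Y_k)\downarrow F(Y_\infty)\le(1+\varepsilon_{r,s})\,\mathrm{OPT}_r .
$$

### 4.3 A Dimension-Free Step Budget

**Theorem 4.3 (Finite Step Bound).** *Let $s\ge2r+3$ and $0<\delta\le1/(4s)$. For arbitrary positive semidefinite targets, Algorithm 1 decreases $F_\mu$ at every step and stops after at most $1600\,\delta^{-5}$ steps. Its output satisfies*

$$
F(Y)\le(1+\varepsilon_{r,s}+100s\delta)\,\mathrm{OPT}_r .
$$

For $\varepsilon\in(0,1]$, take $s=2r+2+\lceil3r/\sqrt\varepsilon\,\rceil$ and $\delta=\varepsilon/(200s)$. This gives relative error $\varepsilon$ in $O((s/\varepsilon)^5)$ steps.

### 4.4 A Matching Hardness Bound

**Theorem 4.4 (Hardness with Extra Rank).** *There is an absolute constant $c_0>0$ such that the following problem is NP-hard for every fixed integer $\rho\ge1$. The input consists of rational weights, rational positive definite targets with condition numbers $O(\rho^5)$, an integer $r$ and a rational $\Lambda>0$. The task is to distinguish*

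$$
\mathrm{OPT}_r\le\Lambda\qquad\text{from}\qquad\mathrm{OPT}_{\rho r}\ge\Bigl(1+\frac{2c_0}{\rho^2}\Bigr)\Lambda .
$$

**Corollary 4.5 (Optimal Trade-off).** *Fix an integer $\rho\ge1$. A covariance of rank at most $\rho r$ and cost at most $(1+O(\rho^{-2}))\,\mathrm{OPT}_r$ can be found in polynomial time. Unless P = NP, no polynomial-time algorithm guarantees cost at most $(1+c_0\rho^{-2})\,\mathrm{OPT}_r$ at that rank.*

For $\rho\ge8$, the upper bound is Theorem 4.3 with $s=\rho r$ and $\delta=1/(100s\rho^2)$, which gives the factor $1+17/\rho^2$. For $\rho<8$, the initialization already gives the factor $9$ (Lemma A.2). The lower bound follows from Theorem 4.4 by evaluating the cost of the output.

## 5. Comparison with Truncation Baselines

There are two obvious alternatives to optimizing a factor. One computes the unrestricted barycenter and truncates it to rank $s$. The other optimizes within the leading $s$-dimensional eigenspace of $\bar\Sigma$. An explicit example shows that both need quadratically larger rank ratios.

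Let $s=\rho r$ and $D=2\rho$. Take uniform weights on the targets $\Sigma_i=e_ie_i^\top\otimes I_r$, for $i=1,\dots,D$. In terms of the diagonal blocks $X_{ii}$,

$$
\mathcal C(X)=r-\frac rD+\sum_{i=1}^D\bigl\|X_{ii}^{1/2}-I_r/D\bigr\|^2 .
$$

The rank-$r$ matrix $D^{-2}\mathbf 1\mathbf 1^\top\otimes I_r$ shows that $\mathrm{OPT}_r=r-r/D$. Any $X$ supported on the first $s$ coordinates has $\rho$ zero diagonal blocks. Its excess cost is therefore at least $r/(4\rho)\ge\mathrm{OPT}_r/(4\rho)$.

Now multiply the first $\rho$ targets by $1+\xi$ and add $\xi I$ to every target. The targets commute, so the unique barycenter is $(\mathbb ES)^2$. Both baselines select the first $s$ coordinates. Letting $\xi\downarrow0$ shows that their worst-case factors are at least $1+r/(4s)$. They need $s=\Omega(r/\varepsilon)$ to guarantee relative error $\varepsilon$.

## 6. Conclusion

Unless P = NP, the best relative error achievable in polynomial time for rank-budgeted Gaussian barycenters has order $(r/s)^2$. Local descent on a square-root factor attains this order once $s\ge2r+3$.

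The results have limits. The benchmark is the rank-$r$ optimum, and the lower bound lets $r$ grow with the input. The constants in the two bounds are far apart, and the step bound is not optimized. Theorem 4.2 gives no rate for the update without curvature steps.

## Appendix A. Proofs of the Upper Bounds

### A.1 Polar Certificates to Second Order

The triangle and Minkowski inequalities give

$$
\bigl|\sqrt{\mathcal C(X)}-\sqrt{\mathcal C(X')}\bigr|\le W_2(X,X')\le\sqrt{\mathcal C(X)}+\sqrt{\mathcal C(X')}. \tag{4}
$$

If $\Pi$ is the orthogonal projector onto $\ker X$, then

$$
W_2^2(X,\Sigma)\ge\operatorname{tr}(\Pi\Sigma), \tag{5}
$$

because $\|x-y\|\ge\|\Pi y\|$ almost surely under every coupling.

Fix $Y$. For each target, let $\widehat S$ be $S$ with $s$ zero rows appended, and choose a polar decomposition

$$
\begin{pmatrix}SY\\ \mu I_s\end{pmatrix}=QM,\qquad Q^\top Q=I_s .
$$

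Set $B=\mathbb E\,\widehat S^\top Q$ and $G=Y-B$. At regular points these agree with Section 3.2. The matrix $Q^\top\widehat SY$ equals $M$ if $\mu=0$, and equals $M-\mu^2M^{-1}$ otherwise. Since $M\succeq\mu I$,

$$
M-\mu I\preceq Q^\top\widehat SY\preceq M. \tag{6}
$$

Call a family $\dot Q=(\dot Q_i)$ *tangent* if every $Q_i^\top\dot Q_i$ is skew-symmetric. For $U\in\mathbb R^{d\times s}$, define

$$
q(U,\dot Q)=\|U\|^2-2\,\mathbb E\langle\dot Q,\widehat SU\rangle+\mathbb E\operatorname{tr}(\dot QM\dot Q^\top).
$$

**Lemma A.1 (Second-Order Certificate).** *At a local minimizer of $F_\mu$, we have $G=0$ and $q(U,\dot Q)\ge0$ for all $U$ and all tangent $\dot Q$. At a regular point, $H[U,U]\le q(U,\dot Q)$. Equality holds when $\dot Q$ is the derivative of $Q$ along $U$, and in that case $\langle\dot Q,\widehat SU\rangle=\operatorname{tr}(\dot QM\dot Q^\top)$ for every target.*

*Proof.* Let $K_t=(I+t^2\dot Q^\top\dot Q)^{-1/2}$. The matrix $(Q+t\dot Q)K_t$ has orthonormal columns. By duality of the nuclear and operator norms,

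$$
F_\mu(Y+tU)\le u(t):=v+\|Y+tU\|^2-2\,\mathbb E\bigl\langle(Q+t\dot Q)K_t,\ QM+t\widehat SU\bigr\rangle. \tag{7}
$$

Tangency gives $\langle\dot Q,QM\rangle=0$, so

$$
u(t)=F_\mu(Y)+2t\langle G,U\rangle+t^2q(U,\dot Q)+O(t^3).
$$

This proves the first two claims. If $\dot Q$ is the derivative of $Q$, differentiating $G$ gives $H[U,U]=\|U\|^2-\mathbb E\langle\dot Q,\widehat SU\rangle$. Also $\widehat SU=\dot QM+Q\dot M$ with $\dot M$ symmetric. Taking the inner product with $\dot Q$ proves the rest. ∎

### A.2 The Relative-Error Landscape

*Proof of Theorem 4.1.* We treat both parts together. In part (a), set $\mu=0$ and $\gamma=\nu=0$, which Lemma A.1 permits. We may assume $F(Y)\ge\mathrm{OPT}_r$.

**Step 1: the comparator.** Choose $R_i\in\mathbb R^{(d+s)\times r}$ with $\|R_i\|_2\le1$ to maximize the norm of $Z:=\mathbb E\,\widehat S^\top R$. For $Y'\in\mathbb R^{d\times r}$, norm duality gives

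$$
\mathcal C(Y'Y'^\top)=\min_{\|R'_i\|_2\le1}\Bigl\{v+\|Y'-\mathbb E\,\widehat S^\top R'\|^2-\|\mathbb E\,\widehat S^\top R'\|^2\Bigr\}.
$$

Hence $\mathrm{OPT}_r=v-\|Z\|^2=\mathcal C(ZZ^\top)$.

Write $Y^\top Z=ON_0$, where $O\in\mathbb R^{s\times r}$, $O^\top O=I_r$ and $N_0\succeq0$. Put $\Delta=Y-ZO^\top$. By (1) and (4),

$$
\|\Delta\|=W_2(YY^\top,ZZ^\top)\le2\sqrt{F(Y)}. \tag{8}
$$

**Step 2: a low-energy subspace of columns.** Choose positive integers $a,b$ with $a+b=s-2r-1$ and $|a-b|\le1$. Then $r^2/(ab)\le\varepsilon_{r,s}$. Set

$$
p=s-r-(a-1)=r+b+2,\qquad\lambda=\mathrm{OPT}_r/a .
$$

Let $\Pi$ project onto $\ker Z^\top$. By (5), $\operatorname{tr}(\Pi\bar\Sigma\Pi)\le\mathrm{OPT}_r$. So at most $a-1$ eigenvalues of $\Pi\bar\Sigma\Pi$ exceed $\lambda$.

By counting dimensions, there is an orthogonal projector $P$ of rank $p$ on $\mathbb R^s$ such that $PO=0$ and the columns of $YP$ are orthogonal to the corresponding eigenvectors. Since $Z^\top YP=N_0O^\top P=0$, we have $YP=\Pi YP$. Therefore

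$$
\mathbb E\|SYP\|^2\le\lambda\|YP\|^2. \tag{9}
$$

**Step 3: bounding the energy of this subspace.** Define

$$
C=Q^\top R,\qquad J=I_s-CC^\top,\qquad\tau=\mathbb E\operatorname{tr}(PM),\qquad j=\mathbb E\operatorname{tr}(JM).
$$

Here $0\preceq J\preceq I$ and $\|CC^\top\|\le\sqrt r$. By (6),

$$
\|YP\|^2=\langle YP,B\rangle+\langle YP,G\rangle\le\tau+\gamma\|YP\|,
$$

so $\|YP\|\le\sqrt\tau+\gamma$. Since $\|MP\|^2=\|SYP\|^2+p\mu^2$, inequality (9) gives

$$
(\mathbb E\|MP\|^2)^{1/2}\le\sqrt\lambda\,(\sqrt\tau+\gamma)+\sqrt p\,\nu .
$$

Split $\operatorname{tr}(PM)=\langle MP,CC^\top\rangle+\langle M^{1/2}P,M^{1/2}J\rangle$. Cauchy–Schwarz and $J^2\preceq J$ yield

$$
\tau\le\sqrt\tau\,\bigl(\sqrt{r\lambda}+\sqrt j\bigr)+e,\qquad e:=\gamma\sqrt{r\lambda}+s\nu .
$$

Thus $\tau\le(\sqrt{r\lambda}+\sqrt j)^2+2e$. Put $\kappa=r/(r+b)\in(0,1)$ and use $(x+y)^2\le x^2/(1-\kappa)+y^2/\kappa$. We obtain

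$$
\kappa\tau-j\le\frac{r^2\lambda}{b}+2e\le\varepsilon_{r,s}\mathrm{OPT}_r+2e. \tag{10}
$$

**Step 4: an unbiased tangent direction.** Let $\Gamma\in\mathbb R^{r\times s}$ have independent $\mathcal N(0,P)$ rows. For deterministic $T$ of the appropriate size in each formula,

$$
\mathbb E_\Gamma[\Gamma T\Gamma^\top]=\operatorname{tr}(PT)I_r,\qquad
\mathbb E_\Gamma[\Gamma^\top T\Gamma]=\operatorname{tr}(T)P,\qquad
\mathbb E_\Gamma[\Gamma T\Gamma]=T^\top P .
$$

With $\theta=1/(p-1)$, define for each target

$$
\widetilde R=(I+\theta QPQ^\top)R,\qquad
\widetilde C=Q^\top\widetilde R=C+\theta PC,\qquad
\dot Q=\widetilde R\,\Gamma-Q\Gamma^\top\widetilde C^\top .
$$

This family is tangent, since $Q^\top\dot Q=\widetilde C\Gamma-(\widetilde C\Gamma)^\top$. The choice of $\theta$ gives $P\widetilde C=p\theta PC$, and hence

$$
\mathbb E_\Gamma[\dot Q\Gamma^\top]=p\widetilde R-QP\widetilde C=pR .
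$$

It follows that

$$
\mathbb E_\Gamma\,\mathbb E\langle\dot Q,\widehat SZ\Gamma\rangle=p\|Z\|^2=\mathbb E_\Gamma\|Z\Gamma\|^2 .
$$

The same Gaussian identities give

$$
\begin{aligned}
\mathbb E_\Gamma\operatorname{tr}(\dot QM\dot Q^\top)
&=\|\widetilde R\|^2\operatorname{tr}(PM)+p\operatorname{tr}(\widetilde C^\top M\widetilde C)-2\operatorname{tr}(\widetilde C^\top MP\widetilde C)\\
&=\|\widetilde R\|^2\operatorname{tr}(PM)+p\operatorname{tr}\bigl((C+\theta PC)^\top M(C-\theta PC)\bigr)\\
&\le p\kappa\operatorname{tr}(PM)+p\operatorname{tr}(C^\top MC).
\end{aligned}
$$

In the last line, the terms linear in $\theta$ cancel and the quadratic term is nonpositive. We also used $\|\widetilde R\|^2\le rp^2/(p-1)^2\le pr/(p-2)=p\kappa$. Since $\mathbb E\operatorname{tr}(C^\top MC)=\mathbb E\operatorname{tr}M-j$,

$$
\tfrac1p\,\mathbb E_\Gamma\, q(Z\Gamma,\dot Q)\le\mathbb E\operatorname{tr}M-\|Z\|^2+\kappa\tau-j .
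$$

By (6), $\mathbb E\operatorname{tr}M\le\langle Y,B\rangle+s\nu$. By norm duality,

$$
F(Y)\le v+\|Y\|^2-2\langle Y,B\rangle=v-\langle Y,B\rangle+\langle Y,G\rangle .
$$

Combining these bounds with (10) and $\mathrm{OPT}_r=v-\|Z\|^2$ gives

$$
F(Y)+\tfrac1p\,\mathbb E_\Gamma\, q(Z\Gamma,\dot Q)-\langle Y,G\rangle\le(1+\varepsilon_{r,s})\mathrm{OPT}_r+2\gamma\sqrt{r\lambda}+3s\nu. \tag{11}
$$

Part (a) now follows from Lemma A.1.

**Step 5: removing the dependence on scale.** For part (b), note that $F_\mu(Ye^{t\Omega})=F_\mu(Y)$ for every skew matrix $\Omega$. The gradient is therefore equivariant under these rotations, and differentiating gives $H[Y\Omega,U]=\langle G\Omega,U\rangle$.

Take $\Omega=O\Gamma-\Gamma^\top O^\top$. Since $\Gamma O=0$, we have $Z\Gamma=(Y-\Delta)\Omega$. Hence

$$
H[Z\Gamma,Z\Gamma]=\langle G\Omega,(Y-2\Delta)\Omega\rangle+H[\Delta\Omega,\Delta\Omega].
$$

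The matrix $\Theta:=\frac1p\mathbb E_\Gamma\Omega\Omega^\top=OO^\top+\frac rpP$ satisfies $0\preceq\Theta\preceq I$ and $(Y-2\Delta)\Theta=Y-\Delta(I+\Theta)$. By Lemma A.1,

$$
\tfrac1p\,\mathbb E_\Gamma\, q(Z\Gamma,\dot Q)\ge\tfrac1p\,\mathbb E_\Gamma H[Z\Gamma,Z\Gamma]\ge\langle Y,G\rangle-2\gamma\|\Delta\|-\zeta\|\Delta\|^2 .
$$

Insert this in (11), and use (8) and $\lambda\le F(Y)$. This proves (b). ∎

### A.3 Convergence from Almost Every Initialization

*Proof of Theorem 4.2.* Choose $\ell>0$ with $\Sigma_i\succeq\ell I$ for all $i$. Let $\mathcal U$ be the open set of factors with full column rank. Its complement is null, and $F$ is analytic on it. For $Y\in\mathcal U$, operator monotonicity of the square root gives

$$
Y^\top Y_+=(1-\alpha)Y^\top Y+\alpha\,\mathbb EM\succeq\alpha\sqrt\ell\,(Y^\top Y)^{1/2}.
$$

By Cauchy–Binet and Cauchy–Schwarz, $\det(Y^\top Y_+)^2\le\det(Y^\top Y)\det(Y_+^\top Y_+)$. Therefore $\det(Y_+^\top Y_+)\ge(\alpha^2\ell)^s$. Also $\|B\|\le\sqrt v$. Every orbit starting in $\mathcal U$ thus stays in a compact subset of $\mathcal U$.

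Convergence follows by the standard argument of Absil, Mahony and Andrews (2005). Put $e_k=F(Y_k)-\lim_jF(Y_j)$. If some $e_k=0$, then (3) makes the orbit eventually constant. Otherwise, apply the Łojasiewicz gradient inequality near the compact set of limit points. It gives $c>0$ and $\vartheta\in(0,1)$ with $e_k^\vartheta\le c\|G_k\|$ for large $k$. By concavity and (3),

$$
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}\alpha\|G_k\|^2\ge\frac{1-\vartheta}{c}\|Y_{k+1}-Y_k\| .
$$

The steps are summable, so the orbit converges to a point of $\mathcal U$ with $G=0$.

We now use Theorem 2 of Lee et al. (2019). It concerns a $C^1$ self-map of a manifold whose Jacobian is everywhere invertible. It states that only a null set of initial points converge to fixed points at which the Jacobian has an eigenvalue of modulus greater than one.

Our Jacobian is $I-\alpha H$. Convexity of the nuclear norm gives $H\preceq I$, so this Jacobian is positive definite. Consequently $H\succeq0$ at the limit of almost every orbit. Apply Theorem 4.1(b) with $\gamma=\zeta=\nu=0$. ∎

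### A.4 The Finite Step Bound

**Lemma A.2 (Initialization).** *The initial covariance satisfies $\mathcal C(X_0)\le9\,\mathrm{OPT}_r$.*

*Proof.* Let $X_*$ be optimal at rank $r$. Some $i$ has $W_2^2(X_*,\Sigma_i)\le\mathrm{OPT}_r$. By (5) and Ky Fan's principle, $[\Sigma_i]_r$ is a nearest covariance of rank at most $r$ to $\Sigma_i$. Hence $W_2([\Sigma_i]_r,X_*)\le2\sqrt{\mathrm{OPT}_r}$. Now apply (4). ∎

The next lemma controls a curvature step through the distances to the targets, rather than their norms.

**Lemma A.3 (Curvature Step).** *Suppose all $\mu_i>0$, and put $L=4+2s+W_2^2(YY^\top,\Sigma)/\mu$. For $\|U\|=1$ and every $t$,*

$$
\min_\pm F_\mu(Y\pm tU)\le F_\mu(Y)+t^2H[U,U]+t^4\,\mathbb E[L^2/\mu].
$$

*Proof.* Let $\dot Q$ be the derivative of $Q$ along $U$. For each target, put

$$
\Omega=Q^\top\dot Q,\qquad N=\widehat S-QY^\top,\qquad h=\operatorname{tr}(\dot QM\dot Q^\top)\ge\mu\|\dot Q\|^2 .
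$$

By (6) and $\operatorname{tr}M\ge\|SY\|_*$, we have $\|N\|^2\le W_2^2(YY^\top,\Sigma)+2s\mu$. Since $\widehat S^\top\dot Q=Y\Omega+N^\top\dot Q$,

$$
\|\widehat S^\top\dot Q\|^2\le\|N^\top\dot Q\|^2+2\langle\widehat SY\Omega,\dot Q\rangle .
$$

The matrix $\widehat SY-QM$ has operator norm $\mu$. Skewness of $\Omega$ gives $\operatorname{tr}(\Omega^\top M\Omega)=\operatorname{tr}(\Omega M\Omega^\top)\le h$. Thus

$$
\langle\widehat SY\Omega,\dot Q\rangle\le\operatorname{tr}(\Omega^\top M\Omega)+\mu\|\dot Q\|^2\le2h .
$$

Altogether, $\|\widehat S^\top\dot Q\|^2\le Lh$. Lemma A.1 gives $h=\langle\widehat S^\top\dot Q,U\rangle\le\|\widehat S^\top\dot Q\|$. Therefore

$$
\|\widehat S^\top\dot Q\|\le L,\qquad\|\dot Q\|^2\le L/\mu .
$$

Finally, average (7) over $\pm t$ and use $0\preceq I-K_t\preceq\frac{t^2}2\dot Q^\top\dot Q$:

$$
\begin{aligned}
\tfrac12\bigl(u(t)+u(-t)\bigr)&=v+\|Y\|^2+t^2-2\,\mathbb E\bigl[\operatorname{tr}(K_tM)+t^2\langle\dot QK_t,\widehat SU\rangle\bigr]\\
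&\le F_\mu(Y)+t^2q(U,\dot Q)+t^4\,\mathbb E\bigl[\|\dot Q\|^2\,\|\widehat S^\top\dot Q\|\bigr].
\end{aligned}
$$

Here $q(U,\dot Q)=H[U,U]$, which finishes the proof. ∎

*Proof of Theorem 4.3.* Work in the rescaled problem, where $\mathcal C(X_0)=1\le9\,\mathrm{OPT}_r$. Put $\omega_i=1+W_2(X_0,\Sigma_i)$. Then $\mu=\delta\omega$ and $\mathbb E\omega^2\le4$. Since $4s\delta\le1$, we have $F-1\le F_\mu\le F$.

Suppose the current iterate has $F_\mu(Y)\le1$, as the initial one does. Then $F(Y)\le2$. By (4) and the triangle inequality,

$$
W_2(YY^\top,\Sigma_i)\le\omega_i+\sqrt2\le3\omega_i .
$$

As $4+2s\le1/\delta$, it follows that $L\le10\omega/\delta$ and $\mathbb E[L^2/\mu]\le200\delta^{-3}$.

By Lemma A.3 with $t=\delta^2/20$, a curvature step decreases $F_\mu$ by at least

$$
\delta t^2-200\delta^{-3}t^4=\delta^5/800 .
$$

By (3), a polar step decreases it by at least $3\delta^2/4$. So $F_\mu$ stays in $[-1,1]$, and there are at most $1600\delta^{-5}$ steps.

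At termination, Theorem 4.1(b) applies with $\gamma=\zeta=\delta$ and $\nu=2\delta$. Its error terms total at most

$$
(8+6\sqrt{2r}+6s)\,\delta\le11s\delta\le100s\delta\,\mathrm{OPT}_r .\qquad∎
$$

**Remark A.4 (Finite Precision).** For rational inputs, $\mathrm{OPT}_r$ is either zero or at least $2^{-\mathrm{poly}}$. If all targets coincide, this holds because $\mathrm{OPT}_r$ is a sum of eigenvalues of a rational positive semidefinite matrix. Otherwise it follows from $\|\Sigma_i-\Sigma_j\|\le(\|S_i\|+\|S_j\|)\,W_2(\Sigma_i,\Sigma_j)$. In the zero case, the common target is the answer.

Since $M\succeq\delta I$, the quantities $F_\mu$, $G$ and $H$ are $2^{\mathrm{poly}}$-Lipschitz on the bounded region that the algorithm visits. The analysis needs only nearly optimal truncations and Rayleigh quotients, so no spectral gap is required. Working with polynomially many bits therefore perturbs each inequality by an exponentially small amount.

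## Appendix B. Proof of the Hardness Bound

Apart from the notation of Section 3.1, symbols in this appendix are local to it.

### B.1 The Source Problem

Let $D=2^q\ge4$. We write $h$ for elements of $\mathbb F_2^q$, and $\chi$ for its $D-1$ nontrivial $\pm1$-valued characters.

An instance is a list of $n$ constraints on variables $x_j\in\{\pm1\}$. For each $\chi$, constraint $c$ specifies a variable index $j(c,\chi)$ and a signed character $\chi_c\in\{\chi,-\chi\}$. Different characters $\chi$ use disjoint sets of variables. Constraint $c$ is *satisfied* if there is an $h$ with

$$
x_{j(c,\chi)}=\chi_c(h)\quad\text{for all }\chi .
$$

The *value* of the instance is the largest fraction of constraints that can be satisfied simultaneously.

**Theorem B.1 (Chan, 2016).** *For fixed $D$ and $\eta>0$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $D2^{1-D}+\eta$.*

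This is Chan's main theorem, in its $(D-1)$-partite form, applied to the Hadamard code. That code is a balanced pairwise independent subgroup of $\{\pm1\}^{D-1}$. Constraint weights can be removed by rounding and repetition.

Given $\rho$, set $\beta=2^{-12}$ and let $D$ be the least power of two with $D\ge\rho/\beta$. Put

$$
\eta=\min\{D2^{1-D},\ \beta^2/(4D)\},\qquad r=n,\qquad d=nD .
$$

Then $\rho r\le\beta d$.

### B.2 The Targets

Index the coordinates of $\mathbb R^d$ by pairs $(c,h)$. Generate a random target as follows.

1. Choose $\chi$ uniformly, and group the constraints according to $j(c,\chi)$.
2. Choose $\theta\in[0,1)$ uniformly. Let $\pi$ shift each group of size $g$ cyclically by $\lfloor\theta g\rfloor$. Thus $\pi c$ is uniform in the group of $c$.
3. Partition the coordinates into the $n$ blocks
$$
I_c=\{(c,h):\chi_c(h)=1\}\cup\{(\pi c,h):\chi_{\pi c}(h)=-1\}.
$$
Each block has size $D$.
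4. Independently, choose four-wise independent uniform signs $\sigma\in\{\pm1\}^d$. Define $V\in\mathbb R^{n\times d}$ by $V_{ca}=\sigma_a\mathbf 1[a\in I_c]$, and set $\Sigma=V^\top V$.

The signs can be drawn from an explicit sample space of polynomial size (Alon, Babai and Itai, 1986). For each $\chi$, the map $\theta\mapsto\pi$ has at most $n$ breakpoints, all rational. The targets and their rational weights can therefore be listed in polynomial time.

We have $VV^\top=DI_n$ and $\mathbb E_\sigma\Sigma=I_d$. By (1),

$$
\mathcal C(X)=d-n+\mathcal E(X),\qquad\mathcal E(X):=\mathbb E\bigl\|(VXV^\top)^{1/2}-I_n\bigr\|^2. \tag{12}
$$

### B.3 Completeness

**Lemma B.2.** *If the value is at least $1-\eta$, then some $X\succeq0$ of rank $n$ has $\mathcal E(X)\le\beta^2n/(2D)$.*

*Proof.* Fix an optimal assignment. Let $h_c$ be a witness for each satisfied constraint, and choose $h_c$ arbitrarily for the others. Let $X$ be diagonal, with ones at the coordinates $(c,h_c)$ and zeros elsewhere.

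Then $VXV^\top$ is diagonal with entries in $\{0,1,2\}$. If both $c$ and $\pi c$ are satisfied, then $\chi_c(h_c)=\chi_{\pi c}(h_{\pi c})$, so entry $c$ equals $1$. Hence $\mathcal E(X)\le2\eta n\le\beta^2n/(2D)$. ∎

### B.4 Soundness

**Lemma B.3.** *If $X\succeq0$ has rank at most $\beta d$ and $\mathcal E(X)\le\beta^2n/D$, then the value exceeds $2D2^{1-D}$.*

*Proof.* Write $\mathcal E=\mathcal E(X)$, and define $f_c(h)=D\,X_{(c,h),(c,h)}\ge0$. Averages over $c$ and $h$ are uniform. Norms and inner products of functions of $h$ use the uniform probability measure.

**Step 1: low rank forces a nearly sparse diagonal.** Let $\Pi$ project onto the range of $X$, and let $A$ be $\Pi$ with its diagonal set to zero. Then $\|A\|_2\le1$ and $\|A\|^2\le d$.

Given the partition, obtain $A'$ from $A$ by halving the entries within the diagonal blocks $I_c\times I_c$. Then $\|A'\|_2\le3/2$, so $T:=VA'V^\top$ has $\|T\|_2\le3D/2$.

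Write $a\sim b$ when $a$ and $b$ lie in the same block. For $a\ne b$, the mean of $\sigma_a\sigma_b\sigma_{a'}\sigma_{b'}$ vanishes unless $\{a',b'\}=\{a,b\}$. So, for every symmetric $W$ that does not depend on $\sigma$,

$$
\mathbb E_\sigma\langle T,VWV^\top\rangle=\sum_{a\ne b}A'_{ab}W_{ab}\bigl(1+\mathbf 1[a\sim b]\bigr)=\langle A,W\rangle .
$$

Taking $W=A'$ gives $\mathbb E\|T\|^2\le d$. Taking $W=I$ gives $\mathbb E\operatorname{tr}T=0$. Now take $W=X$, and write $VXV^\top-I=2N+N^2$ with $N=(VXV^\top)^{1/2}-I$. We obtain

$$
\sum_aX_{aa}(1-\Pi_{aa})=\langle A,X\rangle=\mathbb E\langle T,2N+N^2\rangle\le2\sqrt{d\mathcal E}+\tfrac32D\mathcal E\le4\beta n .
$$

Let $J=\{a:\Pi_{aa}>1/2\}$. Since $\operatorname{tr}\Pi\le\beta d$, we conclude that

$$
\mathbb E_{c,h}\mathbf 1_J(c,h)\le2\beta,\qquad\mathbb E_{c,h}\bigl[f_c(h)\,(1-\mathbf 1_J(c,h))\bigr]\le8\beta. \tag{13}
$$

**Step 2: the diagonal defines consistent biases.** Put

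$$
u_c^\pm=u_c^\pm(\chi)=\mathbb E_h\bigl[f_c(h)\,\mathbf 1[\chi_c(h)=\pm1]\bigr].
$$

The mean of $(VXV^\top)_{cc}$ over the signs is $u_c^++u_{\pi c}^-$. For $W\succeq0$ we have $(W^{1/2})_{cc}\le\sqrt{W_{cc}}$, and the function $(\sqrt u-1)^2$ is convex. Hence

$$
\mathcal E/n\ge\mathbb E_{\chi,\pi,c}\Bigl(\sqrt{u_c^++u_{\pi c}^-}-1\Bigr)^2 .
$$

Let $\psi(x)=\min\{x^2,1\}$. Then $\psi(x\pm y)\le2\psi(x)+2\psi(y)$, and $\psi(u-1)\le6(\sqrt u-1)^2$ for $u\ge0$. Therefore

$$
\mathbb E\,\psi(u_c^++u_{\pi c}^--1)\le6\beta^2/D .
$$

Conditionally on $\chi$ and the group, $c$ and $\pi c$ are independent and uniform in that group. In the group of variable $j$, choose $c'$ to minimize the group average over $c$ of $\psi(u_c^++u_{c'}^--1)$. Set $z_j=\max\{0,1-u_{c'}^-\}\in[0,1]$. Clipping at zero cannot increase the distance to $u_c^+\ge0$. With $j=j(c,\chi)$, we get

$$
\mathbb E\,\psi(u_c^+-z_j)\le6\beta^2/D,\qquad\mathbb E\,\psi(u_c^--1+z_j)\le24\beta^2/D .
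$$

Define

$$
y_j=2z_j-1\in[-1,1],\qquad g_c(h)=\sum_\chi y_{j(c,\chi)}\,\chi_c(h).
$$

In the orthonormal basis $\{1\}\cup\{\chi_c\}$, the function $f_c-1-g_c$ has coefficients $u_c^++u_c^--1$ and $u_c^+-u_c^--y_j$. These are the sum and the difference of the two errors just bounded. Each kind of coefficient therefore has mean $\psi$-value at most $60\beta^2/D$. There are $D$ coefficients, so Parseval's identity gives

$$
\mathbb E_c\min\{\|f_c-1-g_c\|^2,\ 1\}\le60\beta^2. \tag{14}
$$

**Step 3: decoding an assignment.** Call $c$ *good* if

$$
\|f_c-1-g_c\|\le\tfrac14,\qquad\mathbb E_h[f_c(1-\mathbf 1_J)]\le\tfrac14,\qquad\mathbb E_h\mathbf 1_J\le8\beta .
$$

By (13), (14) and Markov's inequality, the fraction of constraints that are not good is at most $960\beta^2+32\beta+\frac14<\frac12$.

Fix a good $c$ and drop it from $f_c$ and $g_c$. Put $t=\mathbb E_hf\in[3/4,5/4]$ and $\phi=\|f\|$. Then $\mathbb E_h[f\mathbf 1_J]\ge1/2$, so Cauchy–Schwarz gives

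$$
\phi^2\ge1/(32\beta)=128 .
$$

Since $g$ has mean zero, we also have

$$
\|g\|\le\|1+g\|\le\phi+\tfrac14,\qquad\langle f,g\rangle\ge\phi^2-\tfrac14\phi-\tfrac54 .
$$

Two applications of Jensen's inequality under the probability density $f/t$ give

$$
\log\mathbb E_he^{g/2}\ge\frac{\langle f,g\rangle}{2t}-\mathbb E_h\Bigl[\frac ft\log\frac ft\Bigr]\ge\frac{\langle f,g\rangle}{2t}-\log\frac{\phi^2}{t^2}.
$$

Choose the variables $x_j\in\{\pm1\}$ independently with means $y_j/2$. Biased rounding of this kind is used by Charikar, Makarychev and Makarychev (2009). The variables of a constraint are distinct, and different witnesses $h$ define disjoint events. Using $1+z\ge e^{z-z^2}$ for $|z|\le1/2$, we obtain

$$
\frac{\Pr[c\text{ is satisfied}]}{D2^{1-D}}=\mathbb E_h\prod_\chi\Bigl(1+\tfrac12y_{j(c,\chi)}\chi_c(h)\Bigr)\ge e^{-\|g\|^2/4}\,\mathbb E_he^{g/2}.
$$

The logarithm of the right side is at least

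$$
\tfrac25\bigl(\phi^2-\tfrac14\phi-\tfrac54\bigr)-\tfrac14\bigl(\phi+\tfrac14\bigr)^2-\log\tfrac{16\phi^2}{9}.
$$

This expression exceeds $7$ at $\phi=10$ and increases for $\phi\ge10$. At least half of the constraints are good, so the expected satisfied fraction is at least $\frac12e^7D2^{1-D}>2D2^{1-D}$. ∎

### B.5 The Relative Gap

*Proof of Theorem 4.4.* Put $\Lambda_0=d-n+\beta^2n/(2D)$, so that $d/2\le\Lambda_0\le d$.

In the first case of Theorem B.1, Lemma B.2 and (12) give $\mathrm{OPT}_r\le\Lambda_0$. In the second case, the value is at most $2D2^{1-D}$. Lemma B.3 and $D<2\rho/\beta$ then give

$$
\mathrm{OPT}_{\rho r}\ge\Lambda_0+\frac{\beta^2n}{2D}\ge\Bigl(1+\frac{\beta^2}{2D^2}\Bigr)\Lambda_0\ge(1+16x)\Lambda_0,\qquad x:=2^{-55}\rho^{-2}.
$$

It remains to make the targets positive definite. Add $\xi I$ to each of them, with $\xi=x^2/2$. Their condition numbers become $1+D/\xi=O(\rho^5)$.

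Since $W_2^2(\Sigma,\Sigma+\xi I)\le\xi d\le x^2\Lambda_0$, the quantity $\sqrt{\mathcal C(X)}$ changes by at most $x\sqrt{\Lambda_0}$, uniformly in $X$. Set $\Lambda=(1+x)^2\Lambda_0$. The first case now gives $\mathrm{OPT}_r\le\Lambda$, and the second gives

$$
\mathrm{OPT}_{\rho r}\ge\bigl(\sqrt{1+16x}-x\bigr)^2\Lambda_0\ge(1+6x)^2\Lambda_0\ge(1+8x)\Lambda .
$$

This proves the theorem with $c_0=2^{-53}$. ∎
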